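\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}

\title{\LARGE \bf
Multi-layer barrier control of sampled linear plants\\ and the exact price of an unknown perturbation bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This article determines how much accuracy a sampled output-feedback controller can lose by not knowing the size of the perturbation. The plant is any known linear system. The perturbation lies in one of finitely many nested convex symmetric classes, and a controller tuned to each class is given. A linear programme is shown to describe exactly the lists of accuracy levels that can be met by a single controller, whatever the plant. A multi-layer superposition of the tuned controllers meets every such list. If all exogenous signals scale with one unknown bound, the loss is at most the factor $\kappa=3.591\ldots$, where $\kappa\ln\kappa=\kappa+1$, and any larger factor is attained for all values of the bound at once. For general nested classes, such as known noise with an unknown perturbation, the factor is $2\mathrm e$. Neither constant can be lowered, even among finite-dimensional time-invariant plants with amplitude-bounded exogenous signals. For stabilisable and detectable time-invariant plants whose tuned controller keeps state and input bounded and tolerates small errors, any factor above $\kappa$ is also attained with exponential forgetting of past perturbations.
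\end{abstract}

\section{INTRODUCTION}

Robust controllers, and sliding mode controllers in particular, are tuned to a bound on the perturbation. This bound is seldom known. Underestimating it voids the guarantees, while overestimating it causes chattering and excessive actuation.

Barrier function adaptation removes the need for the bound in continuous time, for first-order \cite{obeid18} and super-twisting \cite{obeid20} controllers. Under sampling, no controller can keep a fixed accuracy against perturbations of arbitrary size \cite{ovalle}. The sampled designs of \cite{ovalle,zapf} therefore assume a largest admissible perturbation.

Vi\'e, Fridman, Galeazzi and Papageorgiou \cite{vie} proposed to replace the single accuracy by a list $\epsilon_1<\dots<\epsilon_N$, enforced by nested barriers, so that performance degrades gracefully as the perturbation grows. A related two-layer notion of safety is studied in \cite{moon}. The analysis in \cite{vie} is in continuous time, and the sampled multi-layer scheme is assessed by simulation. The proposal raises three questions. Which lists of accuracies can one sampled controller guarantee? How many layers does it need? Could a different architecture guarantee more?

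Peak-to-peak control theory gives partial answers. Under full state feedback, near-optimal controllers come from invariant sets that can be rescaled with the state, so the bound is not needed \cite{blanchini,shamma96}. In that setting, Yu and Ho \cite{yuho} cut the reconstructed disturbance into amplitude zones and superpose one linear controller per zone. Under output feedback the disturbance cannot in general be reconstructed, and nonlinear controllers can outperform linear ones \cite{stoorvogel}. The optimal design by set-valued observers uses the bound \cite{shammatu}. Adaptive set-membership methods give asymptotic near-optimality \cite{sokolov} and, for a scalar plant with an unknown pole and a known disturbance bound, the exact peak \cite{ho}. For first-order differentiation, not knowing the noise level costs a factor $\sqrt2$ \cite{seeber}. No plant-independent guarantee on the whole transient appears to be available for output feedback.

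This paper answers the three questions for the class of all known linear plants. Its contributions are:
\begin{itemize}
\item A multi-layer output-feedback controller built from arbitrary controllers tuned to nested convex symmetric perturbation classes. Whenever a list of $N$ accuracies is achievable on every plant with given tuned accuracies, this controller achieves it with at most $2N$ layers (Theorem~\ref{th:exact}).
\item The exact worst-case price of not knowing the class. It is $\kappa=3.591\ldots$ for scaled classes and $2\mathrm e=5.436\ldots$ for general nested classes (Theorem~\ref{th:price}). For scaled classes, any factor above $\kappa$ is attained without any prior range for the bound (Theorem~\ref{th:gain}).
\item A time-invariant version that returns to the inner layers when the perturbation subsides, again with any factor above $\kappa$. It requires a stabilisable and detectable time-invariant plant and a tuned controller with a robustness margin (Theorem~\ref{th:fade}).
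\end{itemize}

Two ideas are borrowed. The telescoping superposition is the one used for state feedback in \cite{yuho}. Averaging over shifted geometric sequences is standard in linear search \cite{beck,kao}, minimum latency tours \cite{goemans} and online bidding \cite{chrobak}, where the numbers $\kappa$ and $\mathrm e$ also arise. The new elements are a layering that needs only measured outputs, the plants which show that it cannot be improved, and the return to the inner layers.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:design} constructs the controller. Section~\ref{sec:optimal} proves its optimality, and Section~\ref{sec:fade} treats the return to the inner layers. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusions}.

\section{PROBLEM FORMULATION}\label{sec:problem}

The motivating plant is the sampled perturbed integrator
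\begin{equation}\label{eq:integrator}
\dot s=u+d(t),\qquad \dot d=\delta(t),\qquad y_k=s(t_k)+n_k,
\end{equation}
with $u(t)=u_k$ on $[t_k,t_{k+1})$. Its exogenous signal is $w=(s(0),d(0),\delta,n)$. Its performance output $z_k$ may collect, with fixed weights, the restrictions of $s$ and $u+d$ to $[t_k,t_{k+1})$ and the increment $u_k-u_{k-1}$. A bound on $z$ then limits both the intersample error and the over-actuation.

Only linearity will be used. A \emph{plant} is any system
\begin{subequations}\label{eq:plant}
\begin{align}
y_k&=H_kw+\textstyle\sum_{j<k}G_{kj}u_j,\\
z_k&=E_kw+\textstyle\sum_{j\le k}F_{kj}u_j,\qquad k\ge0,
\end{align}
\end{subequations}
abbreviated $y=Hw+Gu$, $z=Ew+Fu$. Here $w$ lies in a real vector space, $y_k$ and $u_k$ are finite-dimensional, $z_k$ lies in a normed space, and all maps are linear and known. This covers any relative degree, unstable or time-varying dynamics, known actuator dynamics and delays, and any predetermined sampling instants.

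A \emph{controller} is any sequence of maps $(y_0,\dots,y_k)\mapsto u_k$. It \emph{guarantees $\epsilon$ on} a set $W$ if $\|z\|\triangleq\sup_k|z_k|\le\epsilon$ for every $w\in W$.

\begin{ass}\label{ass:tuned}
The classes $W_1\subset\dots\subset W_N$ are nonempty, convex and symmetric about the origin, and $0<\gamma_1\le\dots\le\gamma_N$. For each $l$, some controller, called \emph{tuned}, guarantees $\gamma_l$ on $W_l$.
\end{ass}

The tuned controllers are arbitrary. They may be discretised super-twisting controllers or optimal nonlinear ones. Two cases are distinguished.
\begin{itemize}
\item[(S)] \emph{Scaled classes:} $W_l=\gamma_lW$ for one set $W$. This is the case when a single unknown number bounds a norm of $w$, since tuned accuracies then scale with it.
\item[(G)] \emph{General classes:} no further structure is assumed. An example is $|n_k|\le1$, $|\delta(t)|\le\Delta_l$ in \eqref{eq:integrator}.
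\end{itemize}
The problem is to find the lists $(\epsilon_1,\dots,\epsilon_N)$ for which \emph{one} controller guarantees $\epsilon_l$ on $W_l$ for every $l$.

It is convenient to use the purified output \cite{bental}
\begin{equation}
\eta\triangleq y-Gu=Hw .
\end{equation}
Since $G$ is strictly causal, induction on $k$ shows that every controller can be written as $u=Q(\eta)$ with $Q$ causal, and conversely. The closed loop is then $z=Ew+FQ(Hw)$.

Suppose that $Q$ guarantees $\gamma$ on a symmetric set $W$. Then $cQ(\cdot/c)$ guarantees $c\gamma$ on $cW$ for every $c>0$. By the triangle inequality, the odd part $\frac12(Q(\eta)-Q(-\eta))$ also guarantees $\gamma$ on $W$. The tuned controllers $Q_l$ are therefore taken with $Q_l(0)=0$.

\section{Multi-layer output-feedback design}\label{sec:design}

Switching between tuned controllers hands each of them a state for which it was not designed. The scheme below never hands over a state. Each layer runs from the initial time on its own share of the measurement, and the plant receives the sum of their actions.

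\subsection{Operation inside and outside a barrier}

A record $\eta_{[0,k]}=(\eta_0,\dots,\eta_k)$ is \emph{inside barrier $i$} if it equals $(Hw')_{[0,k]}$ for some $w'\in W_i$, called an \emph{explanation}. Fix one explanation for each such record, and take $w'=0$ for the empty record.

Let $k_i\le\infty$ be the first time at which the record is not inside barrier $i$. If $k_i$ is finite, let $\bar w^i$ be the explanation of $\eta_{[0,k_i-1]}$. The \emph{barrier operator} is
\begin{equation}\label{eq:barrier}
(P_i\eta)_k=\begin{cases}\eta_k,&k<k_i,\\ H_k\bar w^i,&k\ge k_i.\end{cases}
\end{equation}
It passes the measurement while class $i$ can account for it, and afterwards it continues the last admissible scenario. It is causal. Set also $W_0=\{0\}$ and $P_0\eta=0$.

\subsection{Multi-layer algorithm}

A \emph{layer} is a pair $(i,j)$ with $0\le i<j\le N$. Its cost is $c_{0j}=\gamma_j$ if $i=0$ and $c_{ij}=c(\gamma_i,\gamma_j)$ if $i\ge1$, where
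\begin{equation}\label{eq:cost}
c(a,b)=\begin{cases}a+b&\text{in case (S)},\\ 2b&\text{in case (G)}.\end{cases}
\end{equation}
By convexity and symmetry, every difference of an element of $W_j$ and an element of $W_i$ lies in $(c_{ij}/\gamma_j)W_j$. Hence
\begin{equation}
Q_{ij}(\eta)\triangleq\frac{c_{ij}}{\gamma_j}\,Q_j\Big(\frac{\gamma_j}{c_{ij}}\,\eta\Big)
\end{equation}
guarantees $c_{ij}$ on the set $W_j-W_i$ of these differences.

The layers receive weights $x_{ij}\ge0$ such that, for every level $l\ge1$,
\begin{subequations}\label{eq:LP}
\begin{align}
\sum_{i<l\le j}x_{ij}&=1,\label{eq:cover}\\
\sum_{i<l}\ \sum_{j>i}c_{ij}x_{ij}&\le\epsilon_l.\label{eq:budget}
\end{align}
\end{subequations}
The control law is
\begin{equation}\label{eq:law}
u=\sum_{i<j}x_{ij}\,Q_{ij}\big(P_j\eta-P_i\eta\big).
\end{equation}
A layer with $i\ge1$ has zero input and zero output until the record leaves barrier $i$. The value $N=\infty$ is allowed in this subsection, provided that each sum in \eqref{eq:budget} has finitely many nonzero terms. The sum \eqref{eq:law} is then finite whenever $w$ lies in some class.

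\begin{prop}\label{pr:layers}
Under Assumption~\ref{ass:tuned} and \eqref{eq:LP}, the control law \eqref{eq:law} guarantees $\epsilon_l$ on $W_l$ for every $l$.
\end{prop}

\begin{proof}
Fix $w\in W_l$ and a horizon $K$. Put $w^0=0$ and $w^i=w$ for $i\ge l$. For $0<i<l$, put $w^i=\bar w^i$ if $k_i\le K$, and otherwise let $w^i$ be the explanation of $\eta_{[0,K]}$ in $W_i$. In all cases $w^i\in W_i$ and $P_i\eta=Hw^i$ on $[0,K]$. By \eqref{eq:cover},
\begin{equation*}
\sum_{i<j}x_{ij}(w^j-w^i)=\sum_{a\ge1}(w^a-w^{a-1})\!\!\sum_{i<a\le j}\!\!x_{ij}=w .
\end{equation*}
Layers with $i\ge l$ contribute nothing to this sum or to \eqref{eq:law}. With $w^{ij}=w^j-w^i$, linearity and causality give
\begin{equation*}
z=\sum_{i<l}\sum_{j>i}x_{ij}\big[Ew^{ij}+FQ_{ij}(Hw^{ij})\big]\quad\text{on }[0,K].
\end{equation*}
Each bracket has norm at most $c_{ij}$, because $w^{ij}\in W_j-W_i$. By \eqref{eq:budget}, $|z_k|\le\epsilon_l$ for $k\le K$, and $K$ is arbitrary.
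\end{proof}

A \emph{chain} $0=i_0<i_1<\dots<i_m=N$ satisfies \eqref{eq:cover} when each of its steps has weight one. So does any average of chains.

\section{Optimality of the multi-layer design}\label{sec:optimal}

\subsection{Achievable performance specifications}

Proposition~\ref{pr:layers} uses one particular architecture and adds up the worst cases of all its layers. Nevertheless, no controller of any kind gives a better plant-independent guarantee.

\begin{thm}\label{th:exact}
Fix case (S) or (G), a finite $N$, numbers $0<\gamma_1\le\dots\le\gamma_N$ and positive $\epsilon_1,\dots,\epsilon_N$. The following are equivalent.
\begin{itemize}
\item[(a)] For every plant and all classes of that case satisfying Assumption~\ref{ass:tuned}, one controller guarantees $\epsilon_l$ on $W_l$ for every $l$.
\item[(b)] Statement (a) holds for finite-dimensional time-invariant plants with finite impulse response, with classes of the form $\{\|w\|_\infty\le\gamma_l\}$ in case (S), and of the form $\{w=(n,\delta):\|n\|_\infty\le1,\ \|\delta\|_\infty\le\Delta_l\}$ in case (G).
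\item[(c)] The linear programme \eqref{eq:LP} has a solution $x\ge0$.
\end{itemize}
When they hold, the controller in (a) can be taken of the form \eqref{eq:law} with at most $2N$ layers.
\end{thm}

\begin{proof}
Proposition~\ref{pr:layers} shows that (c) implies (a), and (a) contains (b). With slack variables, \eqref{eq:LP} consists of $2N$ equations, so a basic feasible solution has at most $2N$ nonzero weights. It remains to assume that (c) fails and to construct a plant that violates (b).

\noindent\underline{Step 1: a dual certificate.}
The lists for which \eqref{eq:LP} is solvable form a nonempty closed convex set, which is preserved when a coordinate is increased. Separate $\epsilon$ strictly from this set. This gives a vector $\pi\ge0$ such that, with $g_i\triangleq\sum_{l>i}\pi_l$,
\begin{equation}\label{eq:separate}
\pi^T\epsilon<\sum_{i<j}g_ic_{ij}x_{ij}
\end{equation}
for every $x\ge0$ satisfying \eqref{eq:cover}. Note that $g_0\ge\dots\ge g_N=0$.

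Give the step $(i,j)$ the length $g_ic_{ij}$. Let $\varphi_j$ be the least length of a chain from $0$ to $j$, with $\varphi_0=0$. Since $c_{ij}$ is nondecreasing in $j$, shortening or deleting the last step of a chain shows that $\varphi_j\le\varphi_{j+1}$. Hence
\begin{equation}\label{eq:potential}
0\le\varphi_j-\varphi_i\le g_ic_{ij},\qquad 0\le i<j\le N.
\end{equation}
By \eqref{eq:separate}, $\pi^T\epsilon<\varphi_N$. Fix $\theta\in(0,1)$ and $\Lambda>0$ such that
\begin{equation}\label{eq:Lambda}
\Lambda(\theta\varphi_N-\pi^T\epsilon)>\epsilon_N .
\end{equation}

\noindent\underline{Step 2: the classes.}
Write $\varphi=(\varphi_1,\dots,\varphi_N)$, and let $f_1,\dots,f_N$ be the unit vectors of $\mathbb R^N$. Put $X_0=\mathbb R^N$ and
\begin{equation*}
X_k=\Big\{v\in\mathbb R^N:\ \sum_{a\ge i}v_a=0\ \text{ for }i=1,\dots,k\Big\}.
\end{equation*}
Suppose that numbers $b_1,\dots,b_N$ satisfy $c_{0j}\le b_j$ for all $j$, and $c_{ij}\le b_i+b_j$ for $1\le i<j$. Then
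\begin{equation}\label{eq:transport}
|\varphi^Tv|\le g_k\sum_ab_a|v_a|,\qquad v\in X_k .
\end{equation}
For $k=0$ this follows from \eqref{eq:potential} with $i=0$. For $k\ge1$, a nonzero $v\in X_k$ is supported on indices $a\ge k$, and its positive and negative parts $v^\pm$ have the same sum $m>0$. Thus
\begin{equation*}
\varphi^Tv=\frac1m\sum_{i,j}v_i^+v_j^-(\varphi_i-\varphi_j).
\end{equation*}
In every nonzero term $|\varphi_i-\varphi_j|\le g_k(b_i+b_j)$ by \eqref{eq:potential}, which proves \eqref{eq:transport}.

In case (S), take $b_a=\gamma_a$ and
\begin{equation*}
V_l=\Big\{v:\ \sum_a\gamma_a|v_a|\le\gamma_l\Big\}.
\end{equation*}
In case (G), choose $R>1$ with $2N\gamma_N/R\le(1/\theta-1)\gamma_1$ and take
\begin{equation*}
V_l=\Big\{v:\ \sum_a|v_a|\le1,\ \max_aR^a|v_a|\le R^l\Big\}.
\end{equation*}
For this set use $b_a=\gamma_l$ if $a\le l$ and $b_a=2\gamma_N$ if $a>l$. Since $|v_a|\le1/R$ for $a>l$, one gets $\sum_ab_a|v_a|\le\gamma_l/\theta$ on $V_l$. In both cases, therefore,
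\begin{equation}\label{eq:key}
f_l\in V_l,\qquad |\theta\varphi^Tv|\le g_k\gamma_l\ \text{ for }v\in V_l\cap X_k .
\end{equation}

The sets $V_l$ are sections of boxes. In case (S), let $S$ be the matrix with the $2^N$ rows $(\pm\gamma_1,\dots,\pm\gamma_N)$, and let $W_l=\{|w|_\infty\le\gamma_l\}$. In case (G), let $S$ have the $2^N$ rows $(\pm1,\dots,\pm1)$, which form the block $n$, and the $N$ rows $R^af_a^T$, which form the block $\delta$. Let $W_l=\{|n|_\infty\le1,\ |\delta|_\infty\le R^l\}$. In both cases $S$ has a left inverse $S^+$, and $Sv\in W_l$ if and only if $v\in V_l$.

\noindent\underline{Step 3: the plant.}
With $v=S^+w$ and scalar inputs $u_0,\dots,u_N$, define
\begin{subequations}\label{eq:hard}
\begin{align}
y_0&=w-Sv,\qquad y_k=\sum_{a\ge k}v_a\quad(1\le k\le N),\\
s&=\theta\varphi^Tv-u_0-\sum_{k=1}^N\pi_ku_k,\\
z&=(u_1,\dots,u_N,\Lambda s),
\end{align}
\end{subequations}
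where $z$ carries the maximum norm. The task is to steer an integrator with small inputs to a target that is revealed gradually.

\noindent\underline{Step 4: tuned controllers exist.}
Fix $l$ and $w\in W_l$. Let $I_k$ be the set of values $\theta\varphi^TS^+w'$ over all $w'\in W_l$ that produce the measurements $y_0,\dots,y_k$. Half the difference of two such $w'$ has the form $Sv'$ with $v'\in V_l\cap X_k$. By \eqref{eq:key}, $I_k$ has diameter at most $2g_k\gamma_l$.

Since $I_k\subset I_{k-1}$ and $g_k\le g_{k-1}$, closed intervals $J_k$ of length exactly $2g_k\gamma_l$ can be chosen causally with $I_0\subset J_0$ and $I_k\subset J_k\subset J_{k-1}$. Their midpoints satisfy
\begin{equation*}
|\zeta_k-\zeta_{k-1}|\le(g_{k-1}-g_k)\gamma_l=\pi_k\gamma_l .
\end{equation*}
Apply $u_0=\zeta_0$ and $u_k=(\zeta_k-\zeta_{k-1})/\pi_k$, with $u_k=0$ if $\pi_k=0$. Then $|u_k|\le\gamma_l$ for $k\ge1$. Moreover $J_N$ is the single point $\theta\varphi^Tv$, so $s=0$. This controller guarantees $\gamma_l$ on $W_l$.

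\noindent\underline{Step 5: no common controller exists.}
Suppose that one controller guarantees $\epsilon_l$ on every $W_l$. Let $u_0$ be its response to $y_0=0$, and choose $\sigma=\pm1$ with $\sigma u_0\le0$. The signals $\sigma Sf_l\in W_l$ and $\sigma Sf_N$ both produce $y_0=0$ and $y_1=\dots=y_l=\sigma$. Hence, along $w=\sigma Sf_N$, the inputs satisfy $|u_l|\le\epsilon_l$ for every $l\ge1$. It follows that
\begin{equation*}
\sigma s\ge\theta\varphi_N-\pi^T\epsilon .
\end{equation*}
By \eqref{eq:Lambda}, $\|z\|>\epsilon_N$, which is a contradiction.

\noindent\underline{Step 6: time invariance.}
Start an independent copy of \eqref{eq:hard} at every time $t\ge0$, driven by a new vector $w_t$. Let its stage $k$ take place at time $t+k$, on the $k$-th measurement and input channels, and let it output $\Lambda s$ at time $t+N$. The resulting plant is finite-dimensional and time-invariant, with finite impulse response. Step 4 applies to each copy separately. Step 5 applies to the first copy when $w_t=0$ for $t\ge1$. Thus (b) fails.
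\end{proof}

\subsection{The price of an unknown bound}

Define
\begin{equation}\label{eq:kappa}
\kappa_c\triangleq\min_{\rho>1}\frac{c(1,\rho)}{\ln\rho}
=\begin{cases}\kappa&\text{in case (S)},\\ 2\mathrm e&\text{in case (G)},\end{cases}
\end{equation}
where $\kappa=3.591\ldots$ solves $\kappa\ln\kappa=\kappa+1$. The minimisers are $\rho=\kappa$ and $\rho=\mathrm e$, respectively.

\begin{thm}\label{th:price}
Under Assumption~\ref{ass:tuned} with $N$ finite, a controller of the form \eqref{eq:law} guarantees $\kappa_c\gamma_l$ on $W_l$ for every $l$. For every $0<C<\kappa_c$ there are a plant and classes as in Theorem~\ref{th:exact}(b), satisfying Assumption~\ref{ass:tuned}, for which no controller guarantees $C\gamma_l$ on every $W_l$.
\end{thm}

\begin{proof}
Let $\rho$ be the minimiser in \eqref{eq:kappa}, and let $j(a)$ be the number of levels $l$ with $\gamma_l\le a$. For $\vartheta\in[0,1)$ put $a_i=\rho^{i+\vartheta}$, $i\in\mathbb Z$. The distinct values of $j(a_i)$ form a chain. A step from $j(a_i)$ to $j(a_{i+1})$ costs at most $c(1,\rho)a_i$, and it enters \eqref{eq:budget} at level $l$ only if $a_i<\gamma_l$. Average these chains over $\vartheta$. The left-hand side of \eqref{eq:budget} is then at most
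\begin{equation*}
c(1,\rho)\int_{-\infty}^{\log_\rho\gamma_l}\rho^t\,dt=\frac{c(1,\rho)}{\ln\rho}\,\gamma_l=\kappa_c\gamma_l .
\end{equation*}
Proposition~\ref{pr:layers} gives the first claim.

For the second, take $\gamma_l=q^l$ with $q>1$, and suppose that \eqref{eq:LP} is solvable with $\epsilon_l=Cq^l$. Multiply \eqref{eq:budget} by $(q-1)q^{-l}$ for $l<N$ and by $q^{1-N}$ for $l=N$. Summation gives
\begin{equation*}
\sum_{i<j}q^{-i}c_{ij}x_{ij}\le C\big(N(q-1)+1\big).
\end{equation*}
For $i\ge1$, \eqref{eq:kappa} yields $q^{-i}c_{ij}=c(1,q^{j-i})\ge\kappa_c(j-i)\ln q$. For $i=0$, the inequality $\mathrm e^t\ge2\mathrm et-4$ yields $c_{0j}\ge\kappa_cj\ln q-4$. By \eqref{eq:cover}, $\sum_{i<j}(j-i)x_{ij}=N$ and $\sum_jx_{0j}=1$. Therefore
\begin{equation*}
C\ge\frac{\kappa_cN\ln q-4}{N(q-1)+1}.
\end{equation*}
The right-hand side tends to $\kappa_c$ as $N\to\infty$ and then $q\to1$. If $C<\kappa_c$, the programme is thus unsolvable for some $q$ and $N$, and Theorem~\ref{th:exact} supplies the plant.
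\end{proof}

In case (S), neither a list of levels nor a range for the bound has to be given.

\begin{thm}\label{th:gain}
Let $w$ range over a normed space on which each $H_k$ is bounded. Suppose that some controller guarantees $\gamma>0$ on the unit ball. Then, for every $\gamma'>\kappa\gamma$, one controller achieves
\begin{equation}\label{eq:gain}
\|z\|\le\gamma'\|w\|\qquad\text{for all }w .
\end{equation}
No smaller constant can replace $\kappa$.
\end{thm}

\begin{proof}
Fix $q>1$ and an integer $m\ge1$. Apply $u_k=0$ as long as $\eta_{[0,k]}=0$. If this lasts forever, every rescaling of the tuned controller acts in the same way, so $\|z\|\le\gamma\|w\|$.

Otherwise, at the first time $k_0$ with $\eta_{k_0}\ne0$, set $a=|\eta_{k_0}|/\|H_{k_0}\|$. Then $0<a\le\|w\|$. From this time on, apply \eqref{eq:law} to the whole record, with $N=\infty$ and
\begin{equation*}
W_j=\{\|w\|\le aq^j\},\qquad\gamma_j=\gamma aq^j .
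\end{equation*}
Give the weight $1/m$ to each layer $(\max\{j-m,0\},j)$, $j\ge1$. Every level is covered by $m$ layers, so \eqref{eq:cover} holds. Whatever the value of $a$, this law is zero before $k_0$. The closed loop is therefore the one it would have produced from time $0$, and Proposition~\ref{pr:layers} applies.

Let $l\ge1$ be the least index with $w\in W_l$, so that $aq^{l-1}\le\|w\|$. The layer ending at $j$ costs at most $\gamma a(1+q^m)q^{j-m}$, and it enters \eqref{eq:budget} only if $j-m\le l-1$. Summing the geometric series gives
\begin{equation}\label{eq:kappam}
\|z\|\le\frac{q(1+q^m)}{m(q-1)}\,\gamma\|w\| .
\end{equation}
With $q=\kappa^{1/m}$, the factor tends to $(1+\kappa)/\ln\kappa=\kappa$ as $m\to\infty$. Sharpness follows from Theorem~\ref{th:price}.
\end{proof}

For $(m,q)=(1,1+\sqrt2)$, $(2,1.68)$ and $(8,1.16)$, the factor in \eqref{eq:kappam} is below $5.83$, $4.73$ and $3.88$. A few overlapping chains thus come close to the optimum.

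\section{Return to the inner layers}\label{sec:fade}

The bound \eqref{eq:gain} depends on the largest perturbation ever met. Graceful degradation also requires that accuracy be regained afterwards. This section shows that regaining it does not raise the price.

Consider the time-invariant plant
\begin{subequations}\label{eq:LTI}
\begin{align}
\xi_{k+1}&=A\xi_k+B_1w_k+B_2u_k+p_k,\\
y_k&=C_2\xi_k+D_{21}w_k+o_k,\\
z_k&=C_1\xi_k+D_{11}w_k+D_{12}u_k .
\end{align}
\end{subequations}
The state $\xi_k$ is finite-dimensional, $w_k$ and $z_k$ lie in normed spaces, and all maps are bounded. The signals $p$ and $o$ are additional state and measurement errors, and $\|\cdot\|$ denotes the supremum over $k$.

Under periodic sampling, \eqref{eq:integrator} has this form. Its state is $(s(t_k),u_{k-1}+d(t_k))$, its input is the control increment, and $w_k$ consists of $n_k$ and the restriction of $\delta$ to $[t_k,t_{k+1})$. This realisation is controllable and observable.

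\begin{ass}\label{ass:margin}
The pair $(A,B_2)$ is stabilisable and $(C_2,A)$ is detectable. For some $\gamma,r>0$, some controller keeps $\xi$ and $u$ uniformly bounded and achieves $\|z\|\le\gamma$ whenever $\xi_0=0$, $\|w\|\le1$ and $\|p\|,\|o\|\le2r$.
\end{ass}

The margin $r$ may be arbitrarily small. Put $\omega_k=(w_k,p_k/r,o_k/r)$, with the maximum of the three norms. An initial state is recorded as $\omega_{-1}=(0,\xi_0/r,0)$.

\begin{thm}\label{th:fade}
Let Assumption~\ref{ass:margin} hold and let $\gamma'>\kappa\gamma$. There are $\beta\in(0,1)$ and a time-invariant controller such that, for every initial state and all exogenous signals,
\begin{equation}\label{eq:fade}
|z_k|\le\gamma'\max_{-1\le j\le k}\beta^{k-j}|\omega_j|,\qquad k\ge0 .
\end{equation}
The state and the input obey the same bound with another constant in place of $\gamma'$. The controller consists of a linear observer and a static function of finitely many past innovations. No smaller constant can replace $\kappa$.
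\end{thm}

\begin{proof}
\underline{Step 1: stable coordinates.}
Choose $K$ and $L$ such that $A+B_2K$ and $A-LC_2$ are Schur stable. With $\hat\xi_0=0$ and a new input $v$, set
\begin{align*}
\hat\xi_{k+1}&=A\hat\xi_k+B_2u_k+L\eta_k,\\
\eta_k&=y_k-C_2\hat\xi_k,\qquad u_k=K\hat\xi_k+v_k .
\end{align*}
The error $\xi-\hat\xi$ does not depend on $v$. It is also unchanged when $L\nu$ is added to $p$ and $\nu$ is added to $o$, for any sequence $\nu$. With these additions,
\begin{equation}\label{eq:youla}
\eta=T_3\omega+\nu,\qquad z=T_1\omega+T_2v+T_4\nu .
\end{equation}
The $T_i$ are causal convolutions with exponentially decaying kernels. Hence, for some $\beta_0\in(0,1)$ and $C_0$,
\begin{equation}\label{eq:kernel}
\sum_{j\ge0}(1+j)\beta_0^{-j}|T_i(j)|\le C_0,\qquad i=1,\dots,4 .
\end{equation}

Let $r'=r/\max\{1,|L|\}$. Regard \eqref{eq:youla}, started from rest, as a plant with exogenous norm $\max\{\|\omega\|,\|\nu\|/r'\}$ and output $(z,\alpha v)$ in the maximum norm. The controller of Assumption~\ref{ass:margin} defines a causal map from $\eta$ to $v$. On the unit ball it keeps $v=u-K\hat\xi$ uniformly bounded, because $u$, $\xi$ and $\xi-\hat\xi$ are. It therefore guarantees $\gamma$ when $\alpha>0$ is small.

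Fix $\bar\gamma\in(\kappa\gamma,\gamma')$. Theorem~\ref{th:gain}, applied to signals truncated after time $k$, gives a causal $Q$ such that $v=Q(T_3\omega+\nu)$ satisfies
\begin{multline}\label{eq:Qbound}
\max\big\{|(T_1\omega+T_2v+T_4\nu)_k|,\ \alpha|v_k|\big\}\\
\le\bar\gamma\max_{0\le j\le k}\max\{|\omega_j|,|\nu_j|/r'\}.
\end{multline}

\noindent\underline{Step 2: the controller.}
Take an integer $\ell\ge\max\{2,C_0/r'\}$ and put $M=\ell^2$. For $k\in\mathbb Z$ define the windows
\begin{align*}
\chi_k&=\max\big\{0,\min\{1,k/\ell,(M-k)/\ell\}\big\},\\
\psi_k&=\max\big\{0,\min\{1,(M+\ell-k)/\ell\}\big\}.
\end{align*}
Both are $1/\ell$-Lipschitz, $\psi\chi=\chi$, and $\sum_k\chi_k=M-\ell$. Let $\chi^a$ and $\psi^a$ be their shifts by $a\in\mathbb Z$. Let $Q^a$ be a copy of $Q$ started at time $a$, with zero output before. Extend all signals by zero to the past and apply
\begin{equation}\label{eq:windows}
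v=\frac1{M-\ell}\sum_{a\in\mathbb Z}\psi^av^a,\qquad v^a=Q^a(\chi^a\eta).
\end{equation}
At time $k$ only the $M+\ell$ copies with $k-M-\ell<a\le k$ contribute. They will be called \emph{running}. Thus $v_k$ is a fixed function of the last $M+\ell$ innovations.

The impulse $\omega_{-1}$ creates the initial state and leaves the controller at rest before time $0$. In the actual loop $\nu=0$, so $\eta=T_3\omega$ and
\begin{equation}\label{eq:zsum}
z=\frac1{M-\ell}\sum_az^a,\qquad z^a=T_1\chi^a\omega+T_2\psi^av^a .
\end{equation}

\noindent\underline{Step 3: running copies.}
Choose $\beta\in[\beta_0,1)$ with $\beta^{-(M+\ell)}\le1+1/\ell$, and put $\mu_k=\max_{j\le k}\beta^{k-j}|\omega_j|$. Then $\mu_j\le\beta^{j-k}\mu_k$ for $j\le k$. The constants in $O(\cdot)$ below do not depend on $\ell$, $a$, $k$ or $\omega$.

If $|f_j|\le b\mu_j$ for $j\le k$ and the scalar sequence $\lambda$ is $1/\ell$-Lipschitz, then \eqref{eq:kernel} gives
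\begin{equation}\label{eq:commute}
|(\lambda T_if-T_i\lambda f)_k|\le C_0b\mu_k/\ell .
\end{equation}
In particular $\chi^a\eta=T_3\chi^a\omega+\nu^a$, where $\nu^a$ vanishes before time $a$ and $|\nu^a_j|\le C_0\mu_j/\ell\le r'\mu_j$.

Let copy $a$ be running at time $k$. Then $\mu_j\le(1+1/\ell)\mu_k$ for $a\le j\le k$. Apply \eqref{eq:Qbound} to $(\chi^a\omega,\nu^a)$ and bound $T_4\nu^a$ by \eqref{eq:kernel}. This gives $|v^a_k|\le2\bar\gamma\mu_k/\alpha$ and
\begin{equation*}
|(T_1\chi^a\omega+T_2v^a)_k|\le\big(\bar\gamma+O(1/\ell)\big)\mu_k .
\end{equation*}
Multiply by $\psi^a_k\in[0,1]$ and move $\psi^a$ inside $T_1$ and $T_2$ by \eqref{eq:commute}. Since $\psi^a\chi^a=\chi^a$, the result is
\begin{equation*}
|z^a_k|\le\big(\bar\gamma+O(1/\ell)\big)\mu_k .
\end{equation*}

\noindent\underline{Step 4: the other copies.}
Copies with $a>k$ have $z^a_k=0$. Consider those with $a\le k-M-\ell$. The signals $\chi^a\omega$ and $\psi^av^a$ are $O(\mu_j)$ at time $j$, and they vanish unless $a>j-M-\ell$. For each $j\le k$, at most $k-j$ of these copies are therefore nonzero at time $j$. By \eqref{eq:kernel}, their total contribution to $\sum_az^a_k$ is $O(\mu_k)$. Hence \eqref{eq:zsum} gives
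\begin{equation*}
|z_k|\le\frac{(\ell^2+\ell)\big(\bar\gamma+O(1/\ell)\big)+O(1)}{\ell^2-\ell}\,\mu_k ,
\end{equation*}
which implies \eqref{eq:fade} for large $\ell$. Also $|v_k|=O(\mu_k)$ by \eqref{eq:windows}. The state and the input are outputs of stable systems driven by $\omega$ and $v$. Taking $\beta_0$ above the spectral radii of $A+B_2K$ and $A-LC_2$, they are $O(\mu_k)$ as well.

\noindent\underline{Step 5: sharpness.}
By Theorem~\ref{th:price}, it suffices to verify Assumption~\ref{ass:margin} with $\gamma=1$ for the time-invariant form of \eqref{eq:hard} in case (S). Realise it with shift registers for $w$ and $u$, so that $A$ is nilpotent. The errors $p$ and $o$ then change each measurement, and $s$, by at most $c_0r$ for a constant $c_0$.

Repeat Step 4 of the proof of Theorem~\ref{th:exact} for the unit ball, defining $I_k$ with the tolerance $c_0r$ on each measurement. By compactness, its diameter is at most $2g_k+1/\Lambda$ for all records once $r$ is small. Intervals $J_k$ of this length give a bounded $u_0$, $|u_k|\le1$ for $k\ge1$, and $\Lambda|s|\le\frac12+\Lambda c_0r$. The last bound is at most $1$ for small $r$.
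\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Two performance levels}

For $N=2$, \eqref{eq:cover} forces $x_{01}=x_{12}=x$ and $x_{02}=1-x$. In case (S), the lists achievable on every plant are exactly those with
\begin{equation*}
\epsilon_1\ge x\gamma_1+(1-x)\gamma_2,\qquad\epsilon_2\ge\gamma_2+2x\gamma_1
\end{equation*}
for some $x\in[0,1]$. Take $\gamma_2/\gamma_1=10^3$, the ratio of the barrier widths simulated in \cite{vie}. The inner accuracy can then be kept exactly, while the outer one worsens by $0.2\%$. In case (G) the second condition becomes $\epsilon_2\ge(1+x)\gamma_2+x\gamma_1$, so keeping the inner accuracy can double the outer bound.

\subsection{Perturbed integrator with a noisy sensor}

Let \eqref{eq:integrator} start from rest with sampling period $h$, with $|n_k|\le1$ and $|\delta|\le\Delta_l$. The purified output is $\eta_k=\int_0^{t_k}d\,dt+n_k$. The pairs $(\int_0^{t_k}d\,dt,\,d(t_k))$ compatible with the record and with class $i$ form a planar convex set, which can be updated recursively. Barrier $i$ is crossed when this set becomes empty. The operator \eqref{eq:barrier} can then extrapolate linearly from any point of the last nonempty set, which amounts to $\delta=0$ and $n=0$ thereafter.

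Take as performance output the over-actuation $z=u+d$. The law $u_k=-(\eta_k-\eta_{k-m})/(mh)$, with $\eta_j=0$ for $j<0$, guarantees
\begin{equation*}
\frac2{mh}+\Delta_lh\Big(\frac m2+1\Big).
\end{equation*}
The tuned accuracy is thus $O(\sqrt{\Delta_l})$ as $\Delta_l\to0$. A fixed linear controller either ignores the measurements, so that $z$ is unbounded, or has a nonzero response to the noise alone. Its loss is unbounded as $\Delta_l\to0$. Theorem~\ref{th:price} keeps the loss at most $2\mathrm e$ on any finite list of levels, for every $h$.

\subsection{Classes that are not nested}

Let $y_0=w_1+w_2$ and $z_0=u_0-w_1$. The accuracy $a>0$ is guaranteed on $\{|w_1|\le1,|w_2|\le a\}$ by $u_0=y_0$, and on $\{|w_1|\le a,|w_2|\le1\}$ by $u_0=0$. The signals $(1,0)$ and $(0,1)$ give the same measurement, so any single controller has an error of at least $1/2$ on one of the two classes. Letting $a\to0$ shows that no finite price exists without nesting.

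\section{CONCLUSIONS AND FUTURE WORKS}\label{sec:conclusions}

The multi-layer principle proposed in \cite{vie} was shown to be optimal, in the form \eqref{eq:law}, for known linear plants and nested convex symmetric perturbation classes. Every finite list of accuracies that is achievable on all such plants is achieved by superposing rescaled tuned controllers, with weights from a linear programme. The worst-case price of an unknown bound is exactly $\kappa$ for scaled classes and $2\mathrm e$ for general ones. Under Assumption~\ref{ass:margin}, the return to the inner layers leaves the constant $\kappa$ unchanged.

These constants are worst cases over plants, and the extremal plants constructed here have high dimension. A particular plant may have a lower price, and its value for \eqref{eq:integrator} with a general performance output is not determined. The proof of Theorem~\ref{th:fade} also uses long windows and slow forgetting as $\gamma'$ approaches $\kappa\gamma$. The trade-off between price and recovery rate, and the extension to an unknown control coefficient, remain open.

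\end{document}
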